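# Identifiability of Latent Stochastic Differential Equations from $2r$ Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $r$-dimensional stochastic differential equation (SDE) that is seen only at stationarity, only through an unknown nonlinear decoder, and under shift interventions of unknown direction and size. We prove that for a generic smooth drift, any $2r$ distinct interventions determine the decoder, the drift, the noise covariance and the interventions themselves, up to an affine change of latent coordinates and the unit of time. No parametric form, acyclicity, contractivity, reversibility or small-noise limit is needed. The count is tight to within one: for $r\ge3$ and a generic drift, $2r-2$ interventions fail, even if the interventions and the noise are known.

## 1 Introduction

Many experiments perturb a system, wait for it to settle, and destroy it in the act of measurement. Single-cell perturbation screens are the standard example (Dixit et al., 2016). Stationary SDEs are natural models for such data, because they represent feedback in continuous time and can be fitted without trajectories (Lorch et al., 2024).

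Zweig et al. (2025) asked how many interventions it takes to identify such a model. They nearly settled the question for low-rank linear drifts. For contractive two-layer networks of width $r$, they showed that on the order of $r^2$ interventions suffice as the noise vanishes. In both results the state is observed directly and the intervention vectors are known.

These conditions are hard to meet in the motivating application. The dynamical variables are a few gene modules, the measurements are an unknown function of them, and the effect of a drug on a module is not calibrated. Causal representation learning addresses unknown measurement maps, but its guarantees mostly concern static acyclic models. This leaves the following question:

> *How many interventions identify a nonlinear SDE from stationary data when its state, its drift, its noise and the interventions are all unknown?*

**Contributions.** For a generic drift in latent dimension $r\geq3$, we show that the answer is $2r-1$ or $2r$, whatever the number of measured variables.

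- Any $2r$ distinct shifts identify the whole model, at any noise level and against every smooth competitor.
- With $2r-2$ shifts, there is a different model with exactly the same data.
- Two interventions per latent variable disentangle the variables and their mechanisms in the presence of feedback. The upper bound also holds, with probability tending to one, for wide random two-layer drifts.

## 2 Setup

### 2.1 Notation

We write $D$ for the Jacobian, $A:B=\operatorname{tr}(A^TB)$, and $L^*$ for the formal adjoint of a differential operator. The pullback of a density by a diffeomorphism is $\phi^\sharp p=(p\circ\phi)\,|\det D\phi|$. The jet $j^Nu$ is the degree-$N$ Taylor polynomial of $u$ at a base point, which we translate to $0$, and $u\equiv_N0$ means $j^Nu=0$. For complex vectors the dot product is bilinear and $|\xi|^2=\xi\cdot\xi$. The symbol $\lesssim$ hides a constant factor.

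### 2.2 Stochastic Differential Equations

Given a smooth drift $v$ on $\mathbb R^r$, an invertible matrix $Q$ and shifts $c_0=0,c_1,\dots,c_k$, environment $i$ follows
$$dZ_t=(v(Z_t)+c_i)\,dt+Q\,dB_t. \tag{1}$$
A linear change of coordinates makes $Q=\sqrt2I$, and hypotheses on $v$ refer to these whitened coordinates. The generator is then $L_i=\Delta+(v+c_i)\cdot\nabla$. A stationary density is a smooth positive probability density solving
$$L_i^*p_i=\Delta p_i-\operatorname{div}((v+c_i)p_i)=0. \tag{2}$$
We call $v$ *confining* if $v(z)\cdot z/\|z\|\to-\infty$ as $\|z\|\to\infty$. In that case (2) has exactly one probability solution (Bogachev et al., 2015).

### 2.3 Latent Interventional SDEs

A *model* consists of an SDE (1), a stationary density for each environment, and a *decoder*, which is a proper smooth embedding $f:\mathbb R^r\to\mathbb R^n$. Its *data* are the $k+1$ laws of $f(Z)$ with $Z\sim p_i$.

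Stationary data cannot reveal affine coordinate changes or the unit of time. We therefore call two models *equivalent* if, for some invertible $U$, some $z_*$ and some $\tau>0$,
$$\tilde f(Uz+z_*)=f(z),\qquad \tilde v(Uz+z_*)=\tau Uv(z),\qquad \tilde c_i=\tau Uc_i,\qquad \tilde Q\tilde Q^T=\tau UQQ^TU^T .$$
A model is *identifiable* if every model with the same data is equivalent to it. The competing model may have any latent dimension, and its drift need not be confining or generic.

### 2.4 Generic Drifts

Let $\mathcal S$ be the Schwartz space of vector fields on $\mathbb R^r$. A property holds *for a generic drift* if, for every confining $v_*$, it holds for $v_*+w$ whenever $w$ lies in a subset of $\mathcal S$ with both of the following properties.

1. It is a dense $G_\delta$ set.
2. It has probability one under every almost surely convergent series $w=\sum_j\xi_jw_j$ in which the $w_j$ span a dense subspace and the $\xi_j$ are independent with densities.

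An example is a Hermite expansion with rapidly decaying Gaussian coefficients, of arbitrarily small amplitude.

## 3 Related Work

### 3.1 Causal Representation

Nonlinearly mixed variables are not identifiable from one distribution without further assumptions (Hyvärinen and Pajunen, 1999). Several distributions suffice when they form a suitable exponential family (Khemakhem et al., 2020). That argument applies here if the true and competing drifts are both gradients, since then $p_i\propto p_0e^{c_i\cdot z}$ and $r$ linearly independent shifts reveal $z$ up to an affine map. General drifts sustain probability currents, and this formula fails.

### 3.2 Causal Disentanglement with Interventional Data

For acyclic latent models, interventions give identifiability under linear mixing (Squires et al., 2023), for Gaussian latents (Buchholz et al., 2023), and nonparametrically with two perfect interventions per node (von Kügelgen et al., 2023). Dadgostari and Nazemi (2026) treat cyclic equilibrium models. They recover mechanisms under linear mixing, but only independent source blocks under nonlinear mixing.

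### 3.3 Dynamical System Methods

Results for stationary SDEs have assumed that the state is observed. Linear drifts are studied by Dettling et al. (2023) and Salehkaleybar (2026). Schwank and Drton (2026a,b) identify nonlinear drifts from one density, given the noise and a known graph. The graph must be acyclic, or free of 2-cycles with a convexity condition on the density. Botvinick-Greenhouse and Yang (2026) recover maps and vector fields from their action on finitely many given densities.

The closest result with an unknown decoder is that of Wang et al. (2026). They identify a latent SDE from the laws of entire trajectories under two noise regimes, reading the noise geometry from quadratic variation. We have to recover that geometry from snapshots.

Our proofs borrow several ideas. Comparing the tangent spaces at two preimages of a generic point comes from the theory of secant varieties (Chiantini and Ciliberto, 2002; Casarotti and Mella, 2023). Weighted symbols are due to Douglis and Nirenberg (1955). Recovering coefficients from ratios of solutions, with local solutions produced from far away, is standard in hybrid inverse problems (Bal and Uhlmann, 2013). The lower bound follows Gromov's (1986) strategy of inverting an underdetermined linearization by a differential operator and then applying Nash–Moser iteration.

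## 4 Main Results

### 4.1 Linear case

Some drifts must be excluded, however many interventions are available. The next statement is essentially an observation of Zweig et al. (2025).

**Proposition 4.1.** *Let $r\ge2$ and $v(z)=Mz$ with $M$ Hurwitz. For every decoder and every family of shifts, the model is not identifiable.*

All proofs are in Appendix A. A hidden rotation can be added to a linear drift and absorbed into the unknown shifts. We now show that such failures are exceptional.

### 4.2 Nonlinear case

**Assumption 4.2.** The latent dimension is $r\ge2$, the drift is confining, and the shifts $0=c_0,c_1,\dots,c_k$ are distinct.

Confinement allows multiple equilibria, limit cycles and chaos. The shifts need not be random, large or linearly independent. They may even be different doses of a single drug.

**Theorem 4.3.** *Under Assumption 4.2, fix any shifts with $k\ge2r$. For a generic drift and every decoder, the model is identifiable.*

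**Theorem 4.4.** *Under Assumption 4.2, let $r\ge3$ and fix any shifts with $k\le2r-2$. For a generic drift and every decoder $f$, the model is not identifiable. More precisely, there are a ball, a non-affine diffeomorphism $\chi$ equal to the identity outside the ball, and a smooth drift $\tilde v$ equal to $v$ outside the ball, such that $(f\circ\chi,\tilde v)$ gives the same data with the same shifts and noise.*

The threshold has a simple explanation. The latent coordinates and the drift are $2r$ unknown functions, and each of the $k+1$ environments supplies one equation. This count alone does not exclude a competitor far from the truth, so we sketch how the proof does.

Work with Taylor polynomials of high degree $N$ at one point. If generic data had a competitor, that competitor could follow every infinitesimal variation of the true model. It can also vary a single density by any local solution of its own Fokker–Planck equation, which gives on the order of $N^{r-1}$ more directions. The two models have equally many parameters, so almost all of these directions must already be available to the true model. A symbol computation shows that only $O(N^{r-2})$ of them are, unless the two noise covariances are proportional. The change of latent coordinates is therefore conformal, and Liouville's theorem makes it affine.

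It remains to show that actual stationary densities have generic Taylor polynomials. We prove that perturbing the drift away from a point controls the jets of all $k+1$ densities at that point independently.

### 4.3 Consequences

**Corollary 4.5.** *In the setting of Theorem 4.3, consider any model with the same data.*

1. *It predicts the correct observed dynamics, up to the unit of time, under every unseen combination $\sum_i\lambda_ic_i$ of the interventions.*
2. *Suppose that in both models each intervention shifts a single latent coordinate, and that every true coordinate is targeted. Then $U$ is a scaled permutation matrix. The latent variables and their mechanisms $v_j$ are thus identified up to order, origin and units.*

The targets and doses need not be known, and the noise may be correlated across coordinates.

**Corollary 4.6.** *Fix $r\geq2$ and distinct shifts with $k\ge2r$. Let*
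$$v(z)=-z+\sum_{j=1}^m a_j\tanh(b_j\cdot z+\beta_j),$$
*with $(a_j,b_j,\beta_j)$ drawn independently from a fixed positive density on $\mathbb R^{2r+1}$. With probability tending to one as $m\to\infty$, the model is identifiable for every decoder.*

## 5 Discussion

We do not decide the case $k=2r-1$, where equations and unknowns balance, and the lower bound does not cover $r=2$.

Genericity is taken among all smooth drifts. The theorems therefore do not address special subclasses such as exactly sparse or gradient drifts. They also do not contain the low-rank results of Zweig et al. (2025), whose models have noise in all $n$ coordinates.

Finally, these are statements about population distributions. The proofs use high derivatives of the densities and give no stability estimate, and we report no experiments. Sample complexity and state-dependent latent noise are natural next questions.

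## 6 Conclusion

For generic dynamics, stationary snapshots under $2r$ unknown shifts determine a latent nonlinear SDE together with its decoder, and snapshots under $2r-2$ do not. Causal disentanglement from snapshots thus extends to continuous-time systems with feedback, at a cost of two interventions per latent dimension.

## A Proofs of Results

### Proof of Proposition 4.1

The stationary laws are Gaussian with means $-M^{-1}c_i$ and covariance $\omega$, where $M\omega+\omega M^T+2I=0$. Take a skew-symmetric $S\ne0$ and put $\tilde M=M+S\omega^{-1}$. This matrix satisfies the same Lyapunov equation, so it is Hurwitz. With $\tilde c_i=\tilde MM^{-1}c_i$ the means also agree. Keeping the decoder and noise unchanged, an equivalence would need $U=I$, $z_*=0$ and $\tau=1$, contradicting $\tilde M\ne M$. ∎

### Lemmas for Theorems 4.3 and 4.4

We use the following facts about semialgebraic sets (van den Dries, 1998). They are closed under projection and Boolean operations. One with empty interior lies in the zero set of a nonzero polynomial. A union of sets of dimension at most $d$ over $m$ parameters has dimension at most $d+m$. If the projection of a semialgebraic set has nonempty interior, the set has a $C^1$ section over some open subset of any given open part of that interior.

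**Changing coordinates.** For a diffeomorphism $\phi$, put $V=(D\phi)^{-1}$, $J=\det D\phi$ and $a=VV^T$. The columns of $JV$ are divergence-free by Piola's identity. If $\tilde L_i^*$ is the operator (2) for $(\tilde v,\tilde c_i)$, the chain rule gives $\phi^\sharp\tilde L_i^*=\mathcal F_i\phi^\sharp$, where
$$\mathcal F_ip=\operatorname{div}\big(a\nabla p-(y+V\tilde c_i)p\big),\qquad y=V(\tilde v\circ\phi)+a\nabla J/J. \tag{3}$$
With $b=\operatorname{div}a-y$ and $b_0=-\operatorname{div}y$, this reads
$$\mathcal F_ip=a:\nabla^2p+(b-V\tilde c_i)\cdot\nabla p+(b_0+V\tilde c_i\cdot\nabla J/J)\,p .$$
Let $V_m$ be the columns of $V$ and $\delta_m=\operatorname{div}V_m=-V_m\cdot\nabla J/J$. Expanding $\operatorname{div}\operatorname{div}a$ shows that the coefficients satisfy
$$J=\det D\phi,\qquad b_0=\operatorname{div}b-\sum_m\Big(2V_m\cdot\nabla\delta_m+\delta_m^2+\operatorname{tr}\big((DV_m)^2\big)\Big). \tag{4}$$

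Linearize at $\phi=\mathrm{id}$, $y=v$, holding $\tilde c_i=c_i$ fixed. Let $\zeta=(\eta,s,\beta,\alpha)$ be the variation of $(\phi,J,b,b_0)$ and let $E=D\eta$. The variation of $\mathcal F_iq_i$, for a fixed function $q_i$, is
$$\ell_i\zeta=-2E:\nabla^2q_i+(\beta+Ec_i)\cdot\nabla q_i+(\alpha+c_i\cdot\nabla s)\,q_i. \tag{5}$$
The constraints (4) become $R\zeta=0$, where
$$R\zeta=\big(\operatorname{div}\eta-s,\ \ \operatorname{div}\beta+2\Delta s-\alpha\big). \tag{6}$$

**Jets.** Let $K_i$ be the space of polynomials $q$ of degree at most $N+2$ with $L_i^*q\equiv_N0$. This equation determines recursively the coefficients of monomials divisible by $z_1^2$ and leaves the others free. Hence $K_i$ has dimension
$$\kappa_N=\binom{N+2+r}{r}-\binom{N+r}{r},$$
which is of exact order $N^{r-1}$, and truncation maps it onto the corresponding space for smaller $N$. The same holds for each $\mathcal F_i$.

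Let $\mathcal T_N$ be the set of tuples $x=(j^Nv,\,j^N\operatorname{div}v,\,q_0,\dots,q_k)$ with $q_i\in K_i$ and $q_i(0)>0$. Its slice $\mathcal T_N^1=\{q_i(0)=1\text{ for all }i\}$ is the graph of a polynomial map over a Euclidean space. For a confining $v$, let $x_v(z)\in\mathcal T_N^1$ be the jet at $z$ of $v$, $\operatorname{div}v$ and the functions $p_i/p_i(z)$.

Call a subset of $\mathcal T_N$ *thin* if it is semialgebraic, invariant under rescaling each $q_i$, and has empty interior. Write
$$g_i=\nabla q_i(0)/q_i(0),\qquad H_i=\nabla^2q_i(0)/q_i(0).$$
The quantities $v(0)$, the $g_i$ and the traceless parts of the $H_i$ can be taken as part of a free coordinate system on $\mathcal T^1_N$.

The first lemma counts jets of solutions. Consider a matrix $\mathcal A$ of linear differential operators with smooth real coefficients. Give unknown $\nu$ an integer weight $t_\nu$ and equation $\mu$ an integer weight $t'_\mu$, so that entry $(\mu,\nu)$ has order at most $t_\nu-t'_\mu$. The *symbol* $A(\xi)$ keeps the terms of exactly that order, freezes their coefficients at $0$, and replaces $\partial$ by $\xi$.

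**Lemma A.1.** *Suppose the maximal minors of $A(\xi)$ have no common factor, and $A$ has at least as many rows as columns. Equivalently, $A(\xi)$ is injective outside an algebraic subset of $\mathbb C^r$ of dimension at most $r-2$. Then the polynomials $u$ with $\deg u_\nu\le N+t_\nu$ and $(\mathcal Au)_\mu\equiv_{N+t'_\mu}0$ form a space of dimension $O(N^{r-2})$. The constant depends only on $r$, the size of $\mathcal A$ and the weights.*

*Proof.* Give a monomial of degree $d$ in $u_\nu$ the weighted degree $d-t_\nu$. The solution space has the same dimension as the span of the lowest weighted-degree parts of its elements. Such a part $u^\circ$ satisfies $A(\partial)u^\circ=0$. By Cramer's rule, each maximal minor, as a constant-coefficient operator, kills each component of $u^\circ$.

The minors are homogeneous. Multiply them by all monomials that bring them to their largest degree $d_0$. The resulting forms still have no common factor, so their span contains coprime forms $P_1,P_2$. (If $d_0=0$ there are no nonzero solutions.) The polynomials killed by $P_1(\partial)$ and $P_2(\partial)$ are dual, degree by degree, to $\mathbb R[\xi]/(P_1,P_2)$. This ring has Hilbert series $(1-T^{d_0})^2/(1-T)^r$. Its total dimension in degrees at most $d$ is therefore at most $d_0^2\binom{d+r-2}{r-2}$. ∎

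For the system $(\ell,R)$, give $\eta,s$ weight $1$ and $\beta,\alpha$ weight $0$. Give the last equation in (6) weight $-1$ and the other equations weight $0$. After dividing $\ell_i$ by $q_i(0)$, the symbol $A(\xi)$ is the $(k+3)\times(2r+2)$ matrix with rows
$$\begin{aligned}A_i&=\eta^T(g_ic_i^T-2H_i)\xi+(c_i\cdot\xi)s+g_i\cdot\beta+\alpha\qquad(0\le i\le k),\\ A'&=\xi\cdot\eta,\qquad\qquad A''=\xi\cdot\beta+2|\xi|^2s.\end{aligned}\tag{7}$$
Let $\mathcal E\subset\mathbb C^r$ be the set where $A(\xi)$ does not have maximal rank, and let $\mathcal N=\{|\xi|^2=0\}$.

**Lemma A.2.** *Outside a thin set, the following hold. If $k=2r$, then $\dim\mathcal E\le r-2$. If $k=2r-2$ and $r\geq3$, then $\dim\mathcal E\le r-2$ and $\dim(\mathcal E\cap\mathcal N)\le r-3$.*

*Proof.* Adding a multiple of $I$ to $H_i$ adds a multiple of $A'$ to $A_i$. So we may treat $g_i$ and the symmetric matrices $H_i$ as free complex parameters.

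Fix $\xi\ne0$. Then $H_i\xi$ is an arbitrary vector, and $A',A''$ are independent. Restrict the rows $A_i$ to the common kernel of $A'$ and $A''$. Recall that $m\times m'$ matrices of non-maximal rank have codimension $|m-m'|+1$. There are three cases.

- If $\xi\notin\mathcal N$, then $\eta\in\xi^\perp$ and $s$ is determined by $\beta$. The restricted matrix has $2r-1$ arbitrary columns and the column $\mathbf 1$. Modulo $\mathbf 1$, it is an arbitrary $k\times(2r-1)$ matrix. Rank loss has codimension $2$ for both values of $k$.
- If $\xi\in\mathcal N$ and some $c_i\cdot\xi\ne0$, then $\eta,\beta\in\xi^\perp$. There are $2r-2$ arbitrary columns, together with $\mathbf 1$ and $(c_i\cdot\xi)_i$. The last two are independent because $c_0=0$. Modulo them we have an arbitrary $(k-1)\times(2r-2)$ matrix, and the codimension is again $2$.
- The remaining $\xi$ lie in $\mathcal N\cap c_1^\perp$, which has dimension $r-2$. For $k=2r-2$, reduction modulo $\mathbf 1$ leaves an arbitrary square matrix and a zero column, so rank loss has codimension $1$.

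Apply the fiber dimension theorem to the pairs ($\xi$, parameters) with rank loss. For parameters outside a proper algebraic set, $\mathcal E$ meets each of the three strata in at least the stated codimension. Real parameters are Zariski dense, which finishes the proof. ∎

The next three lemmas show that generic drifts avoid thin sets.

**Lemma A.3.** *(a) If uniformly confining drifts $v_m$ converge to $v$ in $C^\infty_{\rm loc}$, then $x_{v_m}(z)\to x_v(z)$.*

*(b) If $v$ is confining and $w_1,\dots,w_m$ are smooth and bounded, then $t\mapsto x_{v+\sum_j t_jw_j}(z)$ is real-analytic on $\mathbb R^m$.*

*Proof.* Consider one environment. The function $\mathcal V=\exp\sqrt{1+\|z\|^2}$ satisfies $L\mathcal V\le-\mathcal V+\text{const}$, uniformly over uniformly confining drifts. The same is true of $\mathcal V^2$.

(a) The stationary densities have bounded $\mathcal V$-moments, so they are tight. Interior elliptic estimates bound them in $C^\infty_{\rm loc}$. Every limit point is a probability solution of (2), and that solution is unique.

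(b) Put $w_t=\sum_j t_jw_j$. By Girsanov's theorem, the time-one transition operator for $v+w_t$ is
$$\Pi_t\varphi(z)=\mathbb E_z\Big[\varphi(Z_1)\exp\Big(\tfrac1{\sqrt2}\int_0^1w_t(Z_u)\cdot dB_u-\tfrac14\int_0^1w_t(Z_u)\cdot w_t(Z_u)\,du\Big)\Big].$$
Since $\mathbb E_z\mathcal V(Z_1)^2\lesssim\mathcal V(z)^2$, Cauchy–Schwarz shows that $\Pi_t$ is an entire function of $t\in\mathbb C^m$, with values in the operators on $\{\varphi:\sup|\varphi|/\mathcal V<\infty\}$.

For real $t$ we have the Lyapunov bound, and ellipticity gives a minorization on compact sets. Harris' theorem (Hairer and Mattingly, 2011) then says that the powers of $\Pi_t$ converge geometrically in operator norm to $\varphi\mapsto(\int\varphi\,p_t)\mathbf 1$. So $1$ is a simple isolated eigenvalue, and its spectral projection is holomorphic near each real $t$ (Kato, 1966, Ch. VII).

Thus $p_t$ extends to a holomorphic, locally bounded family of complex measures. These solve (2) by analytic continuation, so interior estimates bound them in $C^\infty_{\rm loc}$. Their derivatives at $z$ are locally uniform limits of mollified values, and hence are holomorphic in $t$. ∎

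**Lemma A.4.** *Let $v_0(z)=-z$ and fix $z_0$. The derivative at $w=0$ of $w\mapsto x_{v_0+w}(z_0)$, for $w\in C_c^\infty$, is onto the tangent space of $\mathcal T_N^1$.*

*Proof.* Here $p_i$ is the density of $N(c_i,I)$. Let $h_i$ be its derivative in the direction $w$. The jet of $w$ is arbitrary, so it suffices to show that fields $w$ vanishing near $z_0$ reach all of $\bigoplus_iK_i/\mathbb Rp_i$.

By duality, let $T_i$ be distributions of order at most $N+2$ supported at $z_0$, with $T_ip_i=0$ and $\sum_iT_ih_i=0$ for all such $w$. We must show that each $T_i$ vanishes on $K_i$.

*Step 1: the dual equation.* Let $\mathsf P_t$ be the Ornstein–Uhlenbeck semigroup of $L_i$. For a test function $\varphi$, the function $u=\int_0^\infty(\mathsf P_t\varphi-\int\varphi p_i)\,dt$ has bounded derivatives and solves $L_iu=\int\varphi p_i-\varphi$. Integrating this against the perturbed stationary density and differentiating gives $\int h_i\varphi=\int p_i\,w\cdot\nabla u$. That is,
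$$h_i=-\int_0^\infty\mathsf P_t^*\operatorname{div}(p_iw)\,dt.$$
Define a distribution by $\langle\psi_i,\varphi\rangle=\int_0^\infty T_i(\mathsf P_t^*\varphi)\,dt$. The integral converges because $T_ip_i=0$. Then $L_i\psi_i=-T_i$, so $\psi_i$ is analytic away from $z_0$. Also $T_ih_i=\int p_i\,w\cdot\nabla\psi_i$, and therefore
$$\sum_ip_i\nabla\psi_i=0\quad\text{on }\mathbb R^r\setminus\{z_0\}. \tag{8}$$

*Step 2: behavior at infinity.* Fix $i$ and translate $c_i$ to the origin. Let $G(\sigma,m)$ be $T_i$ applied to the density of $N(m,(1-\sigma)I)$, so $G(0,0)=0$. For unit $\omega$ and $\rho\ge4(\|z_0\|+1)$, Mehler's formula gives
$$\psi_i(\rho\omega)=\int_0^\rho G(u^2/\rho^2,u\omega)\,\frac{du}u,\qquad \nabla\psi_i(\rho\omega)=\frac1\rho\int_0^\rho\nabla_mG(u^2/\rho^2,u\omega)\,du .$$
Both integrands are $\lesssim e^{-u^2/16}$. For $u\le\rho/2$ this holds because the variance is at least $3/4$ and $G(0,0)=0$. For $u\ge\rho/2$ it holds because $\|u\omega-z_0\|\ge u/2\ge1$.

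So $\psi_i$ and $\nabla\psi_i$ are bounded outside a ball, and
$$\psi_i(\rho\omega)\to\Psi_i(\omega):=\int_0^\infty G(0,u\omega)\,\frac{du}u .$$
The function $\Psi_i$ is analytic on the sphere, since $G(0,\cdot)$ is a polynomial times a Gaussian.

*Step 3: if $\Psi_i$ is constant, then $\psi_i$ is constant away from $z_0$.* Let $Y(\rho)$ be the coefficient of $\psi_i-\Psi_i$ along a spherical harmonic with eigenvalue $-\lambda$. Then $Y\to0$, $Y'$ is bounded, and
$$\big(\rho^{r-1}e^{-\rho^2/2}Y'\big)'=\lambda\rho^{r-3}e^{-\rho^2/2}Y .$$
Integrating from infinity gives $|Y'(\rho)|\lesssim\lambda\rho^{-3}\sup_{u\ge\rho}|Y(u)|$. Integrating again gives $\sup_{u\ge\rho}|Y|\lesssim\lambda\rho^{-2}\sup_{u\ge\rho}|Y|$. So $Y$ vanishes for large $\rho$, and by ODE uniqueness it vanishes for all $\rho\ge4(\|z_0\|+1)$. Thus $\psi_i$ is constant outside a ball. By analyticity it is constant on the connected set $\mathbb R^r\setminus\{z_0\}$.

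*Step 4: separating the environments.* Let $I$ be the set of $i$ for which $\psi_i$ is not constant away from $z_0$, and suppose $I\ne\emptyset$. The shifts are distinct, so there are $j\in I$, a spherical cap and $\delta>0$ with $(c_j-c_i)\cdot\omega\ge\delta$ for all $\omega$ in the cap and all $i\in I\setminus\{j\}$.

At $z=c_j+\rho\omega$ we then have $p_i/p_j\le e^{-\delta\rho}$, so (8) gives $\|\nabla\psi_j\|\lesssim e^{-\delta\rho}$. Hence $\Psi_j$ is constant on the cap, and so on the whole sphere. This contradicts Step 3.

Each $\psi_i$ is therefore a constant plus a distribution $T_i'$ supported at $z_0$, and $T_i=-L_iT_i'$. Since $L_i$ is elliptic, $T_i'$ has order at most $N$. For $q\in K_i$ we conclude that $T_iq=-T_i'(L_i^*q)=0$. ∎

**Lemma A.5.** *Let $P$ be a nonzero polynomial on $\mathcal T_N^1$. For a generic drift, $P(x_v(z))\neq0$ for all $z\in\mathbb Q^r$. In particular, a generic drift avoids any given thin set at all these points.*

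*Proof.* By countability it suffices to treat one point $z_0$. By Lemmas A.3(b) and A.4, the jets $x_{v_0+w}(z_0)$ with $w\in C_c^\infty$ fill an open set. So $P(x_{v_1}(z_0))\ne0$ for some $v_1=v_0+w$.

Fix a confining $v_*$ and put $F(w)=P(x_{v_*+w}(z_0))$ on $\mathcal S$. By Lemma A.3, $F$ is continuous, and analytic on finite-dimensional affine subspaces. Let $0\le\vartheta_m\le1$ be compactly supported cutoffs equal to $1$ on the ball of radius $m$. The drifts $v_*+\vartheta_m(v_1-v_*)$ are uniformly confining and converge to $v_1$ in $C^\infty_{\rm loc}$. Hence $F\not\equiv0$, and $\{F\ne0\}$ is open and dense.

Now let $w=\sum_j\xi_jw_j$ be a series as in Section 2.4. By density, there is always an $m$ such that $F\not\equiv0$ on $w+\operatorname{span}(w_1,\dots,w_m)$. For fixed $m$, this event depends only on $(\xi_j)_{j>m}$. Conditionally on those variables, $F(w)$ is then a nonzero analytic function of $\xi_1,\dots,\xi_m$, so it is almost surely nonzero. ∎

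### Proof of Theorem 4.3

In the next two lemmas $k=2r$. We first parametrize the jets of all competitors.

Let $\Theta_N$ be the set of tuples $\theta=(j^{N+1}\phi,\,j^{N+1}J,\,j^Nb,\,j^Nb_0)$ that come from germs $(\phi,y)$ with $\phi(0)=0$ and $D\phi(0)$ invertible. The first identity in (4) holds to order $N$ and the second to order $N-1$, and both involve only the listed jets. There are no other constraints, because the terms of degree $N+2$ in $\phi$ and of degree $N+1$ in $b$ adjust the top-degree parts of $J$ and $b_0$ freely. So $\Theta_N$ is a smooth semialgebraic graph over an open subset of a Euclidean space.

Let $\mathcal P_N$ be the set of $(\theta,\tilde c_1,\dots,\tilde c_k,q_0,\dots,q_k)$ with $\deg q_i\le N+2$ and $\mathcal F_iq_i\equiv_N0$, where $\tilde c_0=0$. It is a vector bundle over $\Theta_N\times\mathbb R^{rk}$, so it has the same dimension at every point. It contains $\mathcal T_N$, through $\phi=\mathrm{id}$, $y=v$, $\tilde c_i=c_i$. Let $\pi$ be the projection to $(q_0,\dots,q_k)$.

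**Lemma A.6.** *For large $N$, the following set is thin: the $x\in\mathcal T_N$ for which some $\tilde x\in\mathcal P_N$ has $\pi(\tilde x)=\pi(x)$ and has $a(0)$ not proportional to $I$.*

*Proof.* The set is semialgebraic and invariant under rescaling. If it has interior, we can choose $\tilde x$ as a $C^1$ function of $x$ near a point where Lemma A.2 holds. Differentiating $\pi(\tilde x)=\pi(x)$ gives
$$d\pi(T_x\mathcal T_N)\subset\operatorname{im}d\pi_{\tilde x}.$$

Let $W\subset T_x\mathcal P_N$ be the subspace on which the shifts do not vary. It has codimension $rk$. We claim that $d\pi(W)\subset\operatorname{im}d\pi_{\tilde x}$ as well.

Take an element of $W$ with components $\eta,s$. Since $s\equiv_N\operatorname{div}\eta$, there is a polynomial field $\eta'$ with $j^{N+1}\eta'=\eta$ and $j^{N+1}\operatorname{div}\eta'=s$. Put $\chi_t=\mathrm{id}+t\eta'$, which fixes $0$. Represent $x$ and $\tilde x$ by germs. In each, replace $\phi$ by $\phi\circ\chi_t$ and $q_i$ by $\chi_t^\sharp q_i$, keeping the drift $\tilde v$ in (3) fixed. This gives curves in $\mathcal P_N$ through $x$ and through $\tilde x$ with the same image under $\pi$. Subtracting the tangent of the first curve from our element of $W$ leaves a vector with $\eta=s=0$, which lies in $T_x\mathcal T_N$. This proves the claim.

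Let $\tilde{\mathcal F}_i$ be the operators of $\tilde x$, with common principal symbol $\tilde a(\xi)=\xi^Ta(0)\xi$. By Lemma A.2, the complex quadric $\{\tilde a=0\}$ contains a point $\xi\neq0$ at which $A(\xi)$ is injective. The rows $A',A''$ are independent there, so they extend to a basis of the row space that omits some row $A_i$. Fix this $i$. The maximal minor $m_i$ that omits $A_i$ is not divisible by $\tilde a$.

Let $\tilde K_i$ be the $\kappa_N$-dimensional space of jets $h$ with $\tilde{\mathcal F}_ih\equiv_N0$, and let $h^{(i)}$ denote $h$ placed in slot $i$. Varying only $q_i$ in $\tilde x$ shows that $h^{(i)}\in\operatorname{im}d\pi_{\tilde x}$. So we have a linear map
$$W\oplus\tilde K_i\to\operatorname{im}d\pi_{\tilde x},\qquad(\dot x,h)\mapsto d\pi(\dot x)-h^{(i)}.$$
Its domain has dimension $\dim\mathcal P_N-rk+\kappa_N$, and its target has dimension at most $\dim\mathcal P_N$. Its kernel therefore has dimension at least $\kappa_N-rk$.

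An element of the kernel is determined by $(\zeta,h)$, and it satisfies
$$\ell_j\zeta+\delta_{ij}L_i^*h\equiv_N0\quad(0\le j\le k),\qquad \tilde{\mathcal F}_ih\equiv_N0,$$
together with $R\zeta=0$ to orders $N$ and $N-1$. Give $h$ weight $2$ and the equation for $\tilde{\mathcal F}_i$ weight $0$. The symbol is
$$\begin{pmatrix}A(\xi)&|\xi|^2e_i/q_i(0)\\0&\tilde a(\xi)\end{pmatrix}.$$
Up to nonzero constants, its maximal minors are $|\xi|^2m_i$ and the products of $\tilde a$ with the maximal minors of $A$. By Lemma A.2, any common factor divides $\tilde a$. But $\tilde a$ is positive definite, hence irreducible over $\mathbb R$, and it divides neither $|\xi|^2$ nor $m_i$. So there is no common factor.

Lemma A.1 now bounds the dimension of the kernel by $O(N^{r-2})$, with a constant depending only on $r$. For large $N$ this is less than $\kappa_N-rk$, a contradiction. ∎

Outside a thin set, the vectors $g_1-g_0,\dots,g_r-g_0$ are independent. For such $x$ and for $d=(d_1,\dots,d_k)\in\mathbb R^{rk}$, let $w_d$ be the germ of a vector field determined by
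$$w_d\cdot\nabla\log(q_i/q_0)=-d_i\cdot\nabla\log q_i,\qquad 1\le i\le r.$$

**Lemma A.7.** *For large $N$, the set of $x$ for which some $d$ has $w_d(0)+d_k\ne0$ and*
$$(w_d+d_k)\cdot\nabla q_k-(w_d\cdot\nabla\log q_0)\,q_k\equiv_{N+1}0$$
*is thin.*

*Proof.* Fix $d$ and all entries of $x$ except $q_k$. Since $k>r$, this fixes $w_d$. Then $q_k$ satisfies two linear equations with coprime symbols $|\xi|^2$ and $(w_d(0)+d_k)\cdot\xi$. By Lemma A.1 it lies in a space of dimension $O(N^{r-2})$. The union over $d$ has dimension at most $rk+O(N^{r-2})<\kappa_N$. ∎

*Proof of Theorem 4.3.* Apply the preceding lemmas to the environments $0,\dots,2r$. By Lemma A.5, a generic drift avoids all the thin sets above on a dense set of points. We use nothing else about $v$.

Take a model with the same data, and whiten its noise. The images of both decoders equal the support of the data. So the latent dimensions agree, $\phi=\tilde f^{-1}\circ f$ is a diffeomorphism of $\mathbb R^r$, and $p_i=\phi^\sharp\tilde p_i$. By (3), $\mathcal F_ip_i=0$ for all $i$.

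By Lemma A.6, $a$ is proportional to $I$ on a dense set, hence everywhere. Thus $\phi$ is a conformal diffeomorphism of $\mathbb R^r$ onto itself, and such maps are similarities. For $r\ge3$ this is Liouville's theorem. For $r=2$ it holds because the holomorphic automorphisms of $\mathbb C$ are affine. Passing to an equivalent competitor, we may assume $\phi=\mathrm{id}$ and $\tilde Q=Q$.

Put $w=\tilde v-v$ and $d_i=\tilde c_i-c_i$. Subtracting the two Fokker–Planck equations gives
$$\operatorname{div}((w+d_i)p_i)=0\quad\text{for all } i.$$
For $i=0$ this says $\operatorname{div}w=-w\cdot\nabla\log p_0$. Substituting in the other equations shows that $w=w_d$ near each of our points and that the equation in Lemma A.7 holds there. Hence $w=-d_{2r}$ on a dense set, so $w$ is constant.

Now $(w+d_i)\cdot\nabla p_i=0$ for every $i$, including $i>2r$. A probability density cannot be constant along a direction, so $w+d_i=0$. Since $d_0=0$, we get $w=0$ and $d_i=0$. ∎

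### Proof of Theorem 4.4

By adding further distinct shifts, we may assume $k=2r-2$. The derivative of $\mathcal F_iq_i$ in (3), in the direction $(\delta\phi,\delta y)=(\eta,w)$, is
$$\mathcal B_q(\eta,w)_i=\operatorname{div}\big(-(E+E^T)\nabla q_i+(Ec_i-w)q_i\big).$$
Thus $\mathcal B_q=\ell\circ\iota$, where
$$\iota(\eta,w)=\big(\eta,\ \operatorname{div}\eta,\ -\Delta\eta-\nabla\operatorname{div}\eta-w,\ -\operatorname{div}w\big),\qquad R\circ\iota=0.$$
The adjoint $\mathcal B_q^*\psi$, for $\psi=(\psi_0,\dots,\psi_k)$, involves at most two derivatives of $\psi$ and of $q$. It kills constants. We show that generically it kills nothing else.

**Lemma A.8.** *For large $N$ and all $x\in\mathcal T_N$ outside a thin set, $\mathcal B_q^*\psi\equiv_N0$ implies $\nabla\psi_i(0)=0$ for every $i$.*

*Proof.* *Step 1: a generic condition.* Consider the following equations for $\lambda\in\mathbb R^{k+1}$ and $\gamma\in\mathbb R^r$, where $u_i=2v(0)+c_i$:
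$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_jg_j=-\gamma,\qquad\sum_j\lambda_jc_j=-2\gamma,\qquad\sum_j\lambda_j\,g_j\wedge c_j=\gamma\wedge u_i. \tag{9}$$
For generic $g_j$, the first three equations confine $\lambda$ to a subspace of dimension $(2r-1)-(r+1)=r-2$. Each line in that subspace with $\gamma\ne0$ confines $u_i$ to an affine line. So the admissible values of $v(0)$ form a set of dimension at most $r-2$. Outside a thin set, (9) therefore has no solution with $\gamma\ne0$, for any $i$.

*Step 2: varying one density.* Suppose the lemma fails. Then for some $i$ there is a $C^1$ choice of polynomials $\psi(x)$, on an open set, with $\mathcal B_q^*\psi\equiv_N0$ and $\gamma:=\nabla\psi_i(0)\ne0$. Pick a point of this set at which Step 1 and Lemma A.2 apply.

Differentiate along $q_i+th$, for $h\in K_i$. This gives $\dot\psi$, linear in $h$, with
$$\mathcal B_q^*\dot\psi+\mathcal B_h^*\psi_i\equiv_N0,$$
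where $\mathcal B_h$ is the $i$th component of $\mathcal B_q$ with $h$ in place of $q_i$.

Let $(\eta,w)$ have compact support and put $\zeta=\iota(\eta,w)$. Two integrations by parts give
$$\int\psi_i\,\mathcal B_h(\eta,w)=-\int h\,\big[2E:\nabla^2\psi_i+(2\Delta\eta+2\nabla s+\beta+Ec_i)\cdot\nabla\psi_i\big].$$
Eliminate $\Delta\eta$ using the product rule
$$L_i(\eta\cdot\nabla\psi_i)=\Delta\eta\cdot\nabla\psi_i+2E:\nabla^2\psi_i+E(v+c_i)\cdot\nabla\psi_i+\eta\cdot L_i\nabla\psi_i.$$
The result is
$$\int\psi_i\,\mathcal B_h(\eta,w)=\int h\,\Lambda\zeta-2\int(\eta\cdot\nabla\psi_i)\,L_i^*h,$$
where
$$\Lambda\zeta=2E:\nabla^2\psi_i+\big(E(2v+c_i)-2\nabla s-\beta\big)\cdot\nabla\psi_i+2\eta\cdot L_i\nabla\psi_i .$$
Since $L_i^*h\equiv_N0$, the quantity $\Xi=\ell^*\dot\psi+\Lambda^*h$ satisfies $\iota^*\Xi\equiv_N0$.

Put $\mu_2=\Xi_\alpha$, $\mu_1=\Xi_s+2\Delta\mu_2$ and $\Xi'=\Xi+R^*(\mu_1,\mu_2)$. Then $\Xi'_s=\Xi'_\alpha=0$. Because $R\circ\iota=0$,
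$$\iota^*\Xi=\iota^*\Xi'=\big(\Xi'_\eta-(\Delta+\nabla\operatorname{div})\Xi'_\beta,\ -\Xi'_\beta\big).$$
Hence
$$\ell^*\dot\psi+R^*\mu+\Lambda^*h\equiv_{N-2}0,\qquad L_i^*h\equiv_N0. \tag{10}$$

*Step 3: the symbol.* Give the equation $\Lambda$ weight $0$. Its symbol is the row
$$A_\Lambda=\eta^T\big(2\nabla^2\psi_i(0)+\gamma u_i^T\big)\xi-2(\gamma\cdot\xi)s-\gamma\cdot\beta .$$
Appending it to $A$ gives a square matrix $\hat A$. We claim that $\det\hat A$ does not vanish identically on $\mathcal N$.

Suppose it does. On $\mathcal N\setminus\mathcal E$ we can then write
$$A_\Lambda=\sum_j\lambda_jA_j+\lambda'A'+\lambda''A'',$$
with unique coefficients that are regular functions of $\xi$. For $r\ge3$ the cone $\mathcal N$ is an irreducible normal variety. By Lemma A.2, $\mathcal E\cap\mathcal N$ has codimension at least $2$ in it, so the coefficients extend to regular functions on $\mathcal N$.

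By uniqueness, $\lambda_j$ and $\lambda'$ are homogeneous of degree $0$, and $\lambda''$ is homogeneous of degree $-1$. Continuity at the origin makes the former constant and the latter zero. The remaining identity has degree at most one in $\xi$, so it holds on all of $\mathbb C^r$, and we may take real parts. Comparing the coefficients of $\alpha$, $\beta$, $s$, and the antisymmetric part of the $\eta$ block, gives exactly (9). This contradicts Step 1 and proves the claim.

*Step 4: counting.* The first part of (10) is the adjoint of the system $(\ell,R,\Lambda)$. Use the negatives of the original weights, and give the equation for $L_i^*h$ weight $-2$. Up to scaling of columns, the symbol of (10) is $\hat A(-\xi)^T$ with one more row, $|\xi|^2h$.

Off $\mathcal N$, this symbol is injective wherever $A$ has full row rank. On $\mathcal N$, it is injective wherever $\det\hat A\ne0$. So it is injective outside a set of dimension at most $r-2$.

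Truncate the unknowns and apply Lemma A.1 with $N-2$ in place of $N$. The jets $j^{N-2}h$, for $h\in K_i$, then span a space of dimension $O(N^{r-2})$. But they span a space of dimension $\kappa_{N-4}$, a contradiction for large $N$. ∎

To pass from the linearization to an exact competitor, we use the following form of the Nash–Moser theorem.

**Theorem A.9** (Hamilton, 1982, Part III, Theorem 3.3.1). *Let $\mathcal X,\mathcal Y,\mathcal H$ be tame Fréchet spaces. Let $\mathcal D$ be a smooth tame map from an open set $\mathcal U\subset\mathcal X\times\mathcal Y$ to $\mathcal H$, with $\mathcal D(u_0,t_0)=0$. Suppose there are smooth tame maps $\mathcal R(u,t)h$, linear in $h$, and $\mathcal Q(u,t)\{h',h\}$, bilinear in $(h',h)$, such that on $\mathcal U$*
$$\partial_u\mathcal D(u,t)\,\mathcal R(u,t)h=h+\mathcal Q(u,t)\{\mathcal D(u,t),h\}.$$
*Then for every $t$ near $t_0$, the equation $\mathcal D(u,t)=0$ has a solution with $(u,t)\in\mathcal U$.*

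For a closed annulus $\Omega$, let $C_\Omega^\infty$ be the smooth functions supported in $\Omega$. This is a tame space, and nonlinear differential operators are smooth tame maps (Hamilton, 1982, Part II). Bogovskiĭ's operator $\mathsf H$ is a linear right inverse of the divergence on mean-zero functions, bounded from $H_0^m(\Omega)$ to $H_0^{m+1}(\Omega)$ for every $m$ (Galdi, 2011, §III.3). It is therefore tame on the mean-zero subspace of $C_\Omega^\infty$.

*Proof of Theorem 4.4.* By Lemma A.5, for a generic drift the jet $x_0$ at the origin has a neighborhood in $\mathcal T_N$ on which Lemma A.8 applies and the linear map $j^{N+2}\psi\mapsto j^N\mathcal B_q^*\psi$ has constant rank. Using its pseudoinverse, we get a smooth matrix function $M(x)$ on that neighborhood with
$$M(x)\,j^N\mathcal B_q^*\psi=(\nabla\psi_i(0))_i.$$
Extend $M$ smoothly to nearby jets that need not solve (2). The set $\mathcal T_N$ is the regular zero set of $x\mapsto(j^NL_i^*q_i)_i$. By Hadamard's lemma, the error in the displayed identity is then bilinear in $(j^NL_i^*q_i)_i$ and $j^{N+2}\psi$, with coefficients smooth in $x$.

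Choose a small ball about the origin, on which the jets of $(v,p_0,\dots,p_k)$ stay close to $x_0$. Let $\Omega$ be a concentric closed annulus inside it. Let $\vartheta$ be a cutoff equal to $1$ on the hole of $\Omega$ and $0$ outside its outer sphere. For $t\in\mathbb R$ and $u=(\chi',v')\in(C_\Omega^\infty)^{2r}$, set
$$\chi=\mathrm{id}+t\vartheta e_1+\chi',\qquad\tilde v=v\circ(\mathrm{id}+t\vartheta e_1)+v',\qquad\tilde p_i=\chi^\sharp p_i,$$
$$\mathcal D_i(u,t)=\Delta\tilde p_i-\operatorname{div}((\tilde v+c_i)\tilde p_i).$$
Restrict to $(u,t)$ so small that $\chi$ is a diffeomorphism and $M$ is defined along the jets of $(\tilde v,\tilde p)$ on $\Omega$.

On the hole the model has only been translated, and outside the outer sphere it is unchanged. So $\mathcal D_i$ is supported in $\Omega$. It has mean zero, because it is the divergence of the compactly supported difference between the new and old fluxes. Thus $\mathcal D$ maps into the tame space $\mathcal H$ of mean-zero elements of $(C_\Omega^\infty)^{k+1}$, and $\mathcal D(0,0)=0$.

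Evaluating $M$ along the jets of $(\tilde v,\tilde p)$ gives a linear differential operator $\mathsf M$ with $\mathsf M\mathcal B_{\tilde p}^*=\nabla+\mathsf Y[\mathcal D]$. Here $\mathsf Y[\mathcal D]$ is a differential operator whose coefficients are linear in the jets of $\mathcal D$. Taking adjoints,
$$\mathcal B_{\tilde p}\mathsf M^*=-\operatorname{div}+\mathsf Y[\mathcal D]^*. \tag{11}$$

Given fields $(\eta,w)$ supported in $\Omega$, consider the variation
$$\delta\chi=-(D\chi)\eta,\qquad\delta\tilde v=w-(D\tilde v)\eta+E\tilde v-\nabla\operatorname{div}\eta. \tag{12}$$
Apply (3) with $\phi=\mathrm{id}+\varepsilon\eta$ to the pair $(\chi\circ\phi^{-1},\ \tilde v+\varepsilon\,\delta\tilde v)$ and differentiate at $\varepsilon=0$. The variation of $y$ is $w$, and we obtain
$$\delta\mathcal D_i=\mathcal B_{\tilde p}(\eta,w)_i-\operatorname{div}(\eta\,\mathcal D_i).$$
For $h\in\mathcal H$, take $(\eta,w)=-\mathsf M^*\mathsf Hh$ and let $\mathcal Rh$ be the variation (12). By (11),
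$$\partial_u\mathcal D\;\mathcal Rh=h-\mathsf Y[\mathcal D]^*\mathsf Hh-\big(\operatorname{div}(\eta\,\mathcal D_i)\big)_i .$$
The error is bilinear in $(\mathcal D,h)$. Composing it with a fixed projection onto $\mathcal H$ gives the map $\mathcal Q$ of Theorem A.9. All these maps are built from differential operators and $\mathsf H$, so they are smooth and tame.

Theorem A.9 yields a solution of $\mathcal D=0$ with $t\ne0$. The $\tilde p_i$ are then the stationary densities of the confining drift $\tilde v$. Since $\tilde p_i=\chi^\sharp p_i$, the decoder $f\circ\chi$ reproduces the data exactly. The map $\chi$ is the identity outside a ball and a nonzero translation near the origin. It is therefore not affine, and the two models are not equivalent. ∎

### Proof of Corollary 4.5

By Theorem 4.3 the models are equivalent. If $Z_t$ solves the true SDE with shift $\sum_i\lambda_ic_i$, then $UZ_{\tau t}+z_*$ solves the competing SDE with shift $\sum_i\lambda_i\tilde c_i$. Its image under $\tilde f$ is $f(Z_{\tau t})$, which proves the first claim.

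For the second, $\tilde c_i=\tau Uc_i$ shows that the invertible matrix $U$ maps every coordinate axis to a coordinate axis. ∎

### Proof of Corollary 4.6

Let $P$ be a nonzero polynomial on $\mathcal T_N^1$ that vanishes on the thin sets used for Theorem 4.3. The drift $v$ is analytic, so the $p_i$ and the function $z\mapsto P(x_v(z))$ are analytic. If $P(x_v(0))\ne0$, then $v$ avoids the thin sets on a dense set of points, and the model is identifiable.

As in Lemma A.5, there is $w\in C_c^\infty$ with $P(x_{v_0+w}(0))\ne0$. We claim that $w$ is a $C^\infty_{\rm loc}$ limit of uniformly bounded tanh networks. By Fourier inversion, it is such a limit of sums of ridge cosines whose coefficients have bounded $\ell^1$ norm. So it suffices to approximate a compactly supported cutoff $\varphi$ of the univariate cosine. As $\lambda\to\infty$,
$$\tfrac12\int\varphi'(u)\tanh(\lambda(t-u))\,du\to\varphi(t)$$
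uniformly with all derivatives. For fixed $\lambda$, the Riemann sums of this integral converge in the same sense, which proves the claim.

By Lemma A.3(a), some finite network has $P(x_v(0))\ne0$, and this persists when its inner weights $(b_j,\beta_j)$ move within small open sets. With probability tending to one, each of these open sets contains the inner weights of a different sampled neuron. On that event, Lemma A.3(b) shows that $P(x_v(0))$ is an analytic function of the outer weights $a_j$ that is not identically zero. Given the inner weights, the outer weights have a density, so $P(x_v(0))\ne0$ almost surely. ∎
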